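# ONE SCORE LAW: A SHORT PROOF OF THE SENTINELMARK-MoE GUARANTEES

Claude

*Autonomous unpublished manuscript*

## Abstract

SentinelMark-MoE audits a mixture-of-experts backend by letting secret scores choose between two feasible routes. Its analysis assumes honest selection, fresh tags, trusted observations, and scores that stay hidden until the backend commits. Under these conditions, selection preserves the routing distribution, false alarms are controlled, and visible changes on pairs with distinct views lower the mean score. A conditional growth assumption also bounds the expected detection delay.

We prove these guarantees from one formula for the joint law of the winning candidate and the audited score. The formula covers correct execution, attacks, and collisions together. It follows by fixing the audited score first and asking who wins. No order statistics or conditional laws of assignments given views are needed. The classical sequential argument then reduces to two pathwise inequalities.

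All constants are unchanged. As in the original work, the exact statements and delay bounds concern independent random scores. The pseudorandom versions concern efficient implementations over polynomial horizons.

## 1 Introduction

A mixture-of-experts (MoE) router decides which experts should process each token, but a separate backend does the work. SentinelMark-MoE (Anonymous, 2026) tests whether the backend follows those decisions. It samples two routes, gives a secret score to a summary, or *view*, of each, and dispatches the route with the higher score. An auditor later scores the view that was executed.

We call that paper the *source*. Its central result, Theorem 3.2, bounds false alarms and detection delay. Theorems 3.1 and 3.3 accompany it and describe routing preservation and the loss of score under attack. The source proves them through three separate analyses of a round. One computes the law and mean of a maximum. Another passes from assignments to views and back. A third conditions on the winner and classifies the backend's possible actions.

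We ask the question in the opposite order: *if a given view has score $r$, how likely is a given candidate to win?* The answer is an affine function of $r$, and it replaces all three analyses.

Our two contributions are:

- We give one joint law for the winner and the audited score under fresh random scores. It holds for any backend that learns nothing about the current scores beyond which candidate won.
- We deduce all three theorems under the source's assumptions and with its constants. This includes the pseudorandom versions, both delay clocks, and the linear-test delay bound from its appendix.

## 2 Problem, Scope, and Related Work

**Routes and views.** Let $\mathcal A$ be the finite set of feasible assignments. Each obeys the routing constraints and makes the same number of expert calls. Let $\mathcal D$ be a distribution on $\mathcal A$, which may depend on earlier rounds. Let $\phi:\mathcal A\to\mathcal O$ be a deterministic view map.

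**Scores.** Fix $L\ge2$. For $r\in\{0,\dots,L-1\}$, put

$$
x(r)=\frac{2r+1-L}{L},\qquad \beta=\frac{1-L^{-2}}3 .
$$

Then $|x(r)|<1$. A uniform score has mean $(L-1)/2$ and variance $(L^2-1)/12$, so

$$
\sum_r x(r)=0,\qquad \frac1L\sum_r x(r)^2=\beta. \tag{1}
$$

**Scope.** We reprove the source's Theorems 3.1–3.3 and keep its numbering. Its sampler construction, examples of tag reuse and larger tournaments, and experiments are not needed. We use none of its lemmas.

**Keyed selection.** Dathathri et al. (2024) show that two-candidate tournaments preserve the sampling distribution, and they compute the winner's score law. Bahri & Wieting (2024) study keyed selection with sampling access alone. Yossef et al. (2026) obtain preservation by showing that every candidate is equally likely to be returned. The source gives this reason informally in its Section 3, and we use it too.

**Rank tests.** Fixing one argument of a pairwise comparison is the familiar projection step of Hoeffding (1948). The affine laws below are discrete versions of Lehmann's (1953) alternatives $(1-\theta)F+\theta F^2$, with negative $\theta$ allowed. We apply these ideas to a view that the backend chooses after seeing the winner.

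**Sequential tests.** The false-alarm argument is due to Ville (1939), and the delay argument goes back to Wald (1945). The latter is also known as additive drift with overshoot (Doerr & Kötzing, 2019). Both the source and Gauthier et al. (2026) bound a mixture's delay through one component. We include proofs of these steps and claim no novelty for them.

## 3 Method and Guarantees

**One round.** In round $n$, the selector draws $A_n^{(1)},A_n^{(2)}$ independently from $\mathcal D$. A fresh tag specifies a score table $f_n:\mathcal O\to\{0,\dots,L-1\}$. The winning index $S_n$ maximizes $f_n(\phi(A_n^{(i)}))$, with a tie bit deciding equal scores. The dispatched assignment is $\hat A_n=A_n^{(S_n)}$.

Write $\hat o_n$, $\check o_n$, and $\tilde o_n$ for the winning, losing, and executed views. Set

$$
J_n=\mathbf 1\{\hat o_n\ne\check o_n\},\quad
R_n=f_n(\tilde o_n),\quad X_n=x(R_n),\quad
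I_n=\{\tilde o_n\ne\hat o_n,\ J_n=1\}.
$$

A round is *active* if $J_n=1$. Execution is *correct* if $\tilde o_n=\hat o_n$ in every round.

**Protocol conditions.** Let $\mathcal F_{n-1}$ be the history of completed rounds. Let $\mathcal B_n$ add the current tag, both candidates, and the backend's private randomness. Let $\mathcal G_n$ further add $S_n$. The *random-score model* assumes honest selection as above and the following conditions.

1. Given $\mathcal B_n$, the entries of $f_n$ are independent and uniform, and the tie bit is fair and independent of them.
2. The executed view $\tilde o_n$ is determined by $\mathcal G_n$.
3. The auditor receives the true $\tilde o_n$ and $J_n$.

The conditions in Section C.1 of the source imply these. The source also hides $J_n$ and the losing candidate from the backend, which our proofs do not require.

In the *PRF model*, scores and tie bits come from a pseudorandom function on uniquely encoded inputs. The backend has neither the key nor oracle access. We write $\varepsilon_{\mathsf F}(q)$ for a bound on the advantage of efficient $q$-query distinguishers against this joint primitive. PRF statements assume that the sampler, view map, backend, and detector can be simulated efficiently, with the key used only for scores and ties.

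**Detectors.** Fix $0<\alpha<1$. Each detector raises its alarm at $\tau=\inf\{n:W_n\ge1/\alpha\}$. The *linear test* uses

$$
W_n=\prod_{i\le n}\bigl(1+\lambda_i(\beta J_i-X_i)\bigr), \tag{2}
$$

where $\lambda_i\in[0,1)$ is determined by $\mathcal G_i$ and recorded in the history. In particular, a bet may depend on the past and on $J_i$.

The *likelihood mixture* uses $q_{\max}(r)=(2r+1)/L^2$, $q_{\rm lose}(r)=(2(L-r)-1)/L^2$, and

$$
e_{\rho,\pi}(r)=1-\rho+\rho\,\frac{\pi/L+(1-\pi)q_{\rm lose}(r)}{q_{\max}(r)}. \tag{3}
$$

Fix finitely many pairs $(\rho_j,\pi_j)\in[0,1]^2$ and weights $w_j\ge0$ with sum one. Put $K_n^j=e_{\rho_j,\pi_j}(R_n)$ on active rounds and $K_n^j=1$ otherwise. The statistic is

$$
W_n=\sum_j w_j\prod_{i\le n}K_i^j. \tag{4}
$$

### 3.1 Main theoretical results

The protocol conditions apply throughout. Statements concern random scores unless they mention the PRF model.

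**Theorem 3.1 (Selection keeps the sampler's law).** *The dispatched assignment has law $\mathcal D$. It is feasible and makes the prescribed number of expert calls. In the PRF model, the output of one selection can be efficiently distinguished from $\mathcal D$ with advantage at most $\varepsilon_{\mathsf F}(3)$.*

**Theorem 3.2 (False alarms and time to detection).**

*(a) Under correct execution, both (2) and (4) satisfy $\mathbb P[\sup_nW_n\ge1/\alpha]\le\alpha$. In the PRF model, correct execution gives $\mathbb P[\tau\le N]\le\alpha+\varepsilon_{\mathsf F}(4N)$ at any declared polynomial horizon $N$.*

*(b) For (4), fix $j$ with $w_j>0$ and $0<\rho_j<1$, and put $b_j=\max_r\log e_{\rho_j,\pi_j}(r)$. Index active rounds by $t$, with histories $\mathcal H_t$, and let $\tau_{\rm LR}$ be the alarm time on this clock. If $\mathbb E[\log K_t^j\mid\mathcal H_{t-1}]\ge\kappa_j>0$ on every history before the alarm, then*

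$$
\mathbb E[\tau_{\rm LR}]\le\frac{\log(1/(\alpha w_j))+b_j}{\kappa_j}.
$$

*Suppose instead that, given any raw history before the alarm, the next round is active with probability at least $p>0$, and its expected log factor given that it is active is at least $\kappa_j>0$. Then $\mathbb E[\tau]$ obeys this bound with denominator $p\kappa_j$.*

*(c) Let $0<\eta\le1$ and $B=1+\beta$, and run (2) with the constant bet $\lambda=\beta\eta/(2B^2)$. If $\mathbb P[I_n\mid\mathcal F_{n-1}]\ge\eta$ on every history before the alarm, then*

$$
\mathbb E[\tau]\le\frac{4B^2}{\beta^2\eta^2}\left(\log\frac1\alpha+\log\Bigl(1+\frac{\beta\eta}{2B}\Bigr)\right).
$$

*In particular, the alarms in (b) and (c) occur almost surely.*

**Theorem 3.3 (Visible changes on active rounds cost score).** *Put*

$$
q_{{\rm inf},N}=\frac1N\sum_{n\le N}\mathbb P[I_n],\qquad
D_N=\frac1N\sum_{n\le N}\mathbb E[\beta J_n-X_n].
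$$

*Then $D_N\ge\beta q_{{\rm inf},N}$. In the PRF model, at a declared polynomial horizon,*

$$
D_N\ge\beta q_{{\rm inf},N}-(2+\beta)\varepsilon_{\mathsf F}(4N).
$$

*An auditor that sees only the route transcript has the same alarm law on any two executions with the same transcript, whether or not their outputs are correct.*

Appendix A contains the complete proofs.

## 4 Comparison of the Proofs

The source contains the only earlier proof of these three theorems that we know. Table 1 lists its steps and their replacements.

**Table 1: One joint law replaces three analyses of a round.**

| Task | Source proof | Proof here |
|---|---|---|
| Score under correct execution | Law of a maximum, its mean by power sums, and a collision case (D.2) | Lemma A.1 and the variance (1) |
| Preservation | Pairwise symmetry, law of the winning view, law of the assignment given that view, and averaging (D.3) | Sum Lemma A.1 over scores |
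| Score under attack | An exchangeability identity to condition on the winner, the mean of a minimum, and five cases (D.7) | Lemma A.1 and one pointwise inequality |
| False alarms and delay | A stopped martingale, two stopped sums, and a raw-clock adaptation (D.8) | Two pathwise inequalities |
| PRF bounds | Three reductions (D.3, D.8, D.10) | One reduction |

The argument changes in the first three rows. The apparent difficulty there is that the executed view depends on the winner, which depends on the scores. We compute a joint probability with the winner specified in advance. The executed view is then a fixed input to the table, and its score is uniform. The last two rows use the same standard ideas as the source, stated once.

## 5 Discussion

The affine form also simplifies the detector. By (9) below, the factor (3) depends on $(\rho,\pi)$ only through $\rho(2-\pi)$. The source crosses $\rho\in\{.025,.05,.1,.2,.4,.8\}$ with $\pi\in\{0,.5,1\}$. These 18 components contain only 13 distinct tests, and merging the weights of equal tests leaves the detector unchanged.

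The original limits remain. A backend that learns current scores is outside the model. Changes that preserve the view are invisible, and the delay bounds need their conditions on every history before the alarm.

## 6 Conclusion

With fresh hidden random scores, the winning index is a fair coin and the audited score has an affine probability mass function. One calculation gives both facts. The SentinelMark-MoE theorems follow by taking expectations.

## Reproducibility statement

This note reports no experiments. Appendix A uses only elementary probability, the series for the logarithm, and the definition of PRF security.

## AI use statement

An AI system wrote this note. The proofs have not been checked in a proof assistant.

## A Complete Proofs

Sections A.1–A.4 use random scores. Section A.5 proves the three PRF statements.

### A.1 The joint law of one round

For $\theta\in[-1,1]$, put

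$$
p_\theta(r)=\frac{1+\theta x(r)}{L}.
$$

By (1), this is a positive probability mass function under which $x$ has mean $\beta\theta$. Define the $\mathcal G_n$-measurable sign

$$
\sigma_n=\mathbf 1\{\tilde o_n=\hat o_n\}-\mathbf 1\{\tilde o_n=\check o_n\}.
$$

It is zero if $J_n=0$ and at most $\mathbf 1\{\tilde o_n=\hat o_n\}$ if $J_n=1$. Thus

$$
\sigma_n\le J_n-\mathbf 1_{I_n},\qquad\text{and }\sigma_n=J_n\text{ under correct execution.} \tag{5}
$$

**Lemma A.1 (Joint law).** *Given $\mathcal B_n$, the index $S_n$ is uniform on $\{1,2\}$. Given $\mathcal G_n$, the score $R_n$ has law $p_{\sigma_n}$.*

*Proof.* Condition on $\mathcal B_n$, drop the subscript $n$, and fix $i\in\{1,2\}$. Let $u$ be the view of candidate $i$ and $v$ that of the other candidate. Let $o$ be the view that the backend would execute if $i$ won. By condition 2, all three views are now fixed. So is $\sigma=\mathbf 1\{o=u\}-\mathbf 1\{o=v\}$.

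Given $f(o)=r$, candidate $i$ wins with probability $(1+\sigma x(r))/2$:

- If $\sigma=1$, it plays the score $r$ against an independent uniform score. It wins with probability $(r+\tfrac12)/L=(1+x(r))/2$.
- If $\sigma=-1$, its opponent is in that position, so we take the complement.
- If $\sigma=0$, then $u=v$ or $o\notin\{u,v\}$. The contest remains symmetric, so the probability is $1/2$.

Since $f(o)$ is uniform,

$$
\mathbb P[S=i,\ R=r]=\mathbb P[S=i,\ f(o)=r]=\frac1L\cdot\frac{1+\sigma x(r)}2=\frac12\,p_\sigma(r). \tag{6}
$$

Summing over $r$ gives $\mathbb P[S=i]=1/2$. Dividing (6) by $1/2$ gives the second claim. □

In particular, $\mathbb E[X_n\mid\mathcal G_n]=\beta\sigma_n$. By (5),

$$
\mathbb E[\beta J_n-X_n\mid\mathcal G_n]=\beta(J_n-\sigma_n)\ge\beta\,\mathbf 1_{I_n}, \tag{7}
$$

and this conditional expectation is zero under correct execution.

### A.2 Proof of Theorem 3.1

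By Lemma A.1, $S_n$ is independent of the candidates. Each candidate has law $\mathcal D$, so $A_n^{(S_n)}$ does too. It belongs to $\mathcal A$, which gives the constraints and the number of calls. □

### A.3 Proof of Theorem 3.2

**Lemma A.2 (Ville's and Wald's bounds).** *Let $W_n$ have the form (4), with any positive bounded factors adapted to a filtration $(\mathcal E_n)$. Let $\tau$ be its alarm time.*

*(i) If $\mathbb E[K_n^j\mid\mathcal E_{n-1}]=1$ for all $n,j$, then $\mathbb P[\sup_nW_n\ge1/\alpha]\le\alpha$.*

*(ii) Fix $j$ with $w_j>0$. Suppose each $\log K_n^j$ is integrable and at most $b$, and $\mathbb E[\log K_n^j\mid\mathcal E_{n-1}]\ge\kappa>0$ on $\{\tau\ge n\}$. Then $\kappa\,\mathbb E[\tau]\le\log(1/(\alpha w_j))+b$.*

*Proof.* Reset all factors after time $\tau$ to one. This does not change $\tau$. Since $\{\tau\ge n\}\in\mathcal E_{n-1}$, it also preserves the hypotheses on conditional means. For every $N\ge1$ we now have, in the settings of (i) and (ii) respectively,

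$$
\mathbf 1\{\tau\le N\}\le\alpha W_N,
\qquad
\sum_{n\le N}\log K_n^j\le\log\frac1{\alpha w_j}+b. \tag{8}
$$

For the second inequality, put $m=\min(\tau,N)\ge1$. Then $w_j\prod_{n<m}K_n^j\le W_{m-1}<1/\alpha$, factor $m$ is at most $e^b$, and any later factors up to $N$ equal one.

Take expectations in (8) and let $N\to\infty$. In (i), every product has mean one, so $\mathbb P[\tau<\infty]\le\alpha$. Applying this bound to the original process at levels $\alpha'\downarrow\alpha$ also covers a supremum that is not attained. In (ii), the sum has mean at least $\kappa\sum_{n\le N}\mathbb P[\tau\ge n]$, which increases to $\kappa\,\mathbb E[\tau]$. □

**Part (a).** The linear test has the form (4) with one component. Its factors are positive and bounded. Under correct execution, (7) shows that they have mean one given $\mathcal G_n$.

For the mixture, observe that $q_{\max}=p_1$, $1/L=p_0$, and $q_{\rm lose}=p_{-1}$. Since $p_\theta$ is affine in $\theta$,

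$$
e_{\rho,\pi}=\frac{p_\theta}{p_1},\qquad\theta=1-\rho(2-\pi)\in[-1,1]. \tag{9}
$$

On a correctly executed active round, $R_n$ has law $p_1$ given $\mathcal G_n$. The factor therefore has conditional mean $\sum_rp_\theta(r)=1$. On an inactive round it equals one. As $\mathcal F_{n-1}\subseteq\mathcal G_n$, Lemma A.2(i) applies to both tests.

**Part (b).** By (9), the factors take finitely many positive values. Also $b_j\ge0$, because $p_\theta/p_1$ has mean one under $p_1$. Thus $b_j$ bounds every log factor, including those of skipped rounds. Apply Lemma A.2(ii) on the active clock with $\kappa=\kappa_j$. On the raw clock, inactive rounds have log factor zero, so it applies with $\kappa=p\kappa_j$.

**Part (c).** Put $Z_n=\beta J_n-X_n$. Then $|\lambda Z_n|\le\lambda B=\beta\eta/(2B)\le1/2$. The series for the logarithm gives $\log(1+z)\ge z-z^2$ for $|z|\le1/2$. By (7), before the alarm,

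$$
\mathbb E[\log(1+\lambda Z_n)\mid\mathcal F_{n-1}]\ge\lambda\beta\eta-\lambda^2B^2=\frac{\beta^2\eta^2}{4B^2}.
$$

Apply Lemma A.2(ii) with this $\kappa$, weight one, and $b=\log(1+\lambda B)$. □

### A.4 Proof of Theorem 3.3

Take expectations in (7) and average over $n\le N$. This gives $D_N\ge\beta q_{{\rm inf},N}$.

A route-only auditor's output is a function of the transcript and its own independent coins. Equal transcripts therefore give equal alarm laws. □

### A.5 From random scores to a PRF

Suppose an efficient simulation makes at most $q$ oracle queries and returns a rational $Y\in[c,c+\ell]$, with $c,\ell$ rational. A distinguisher can run it and accept with probability $(Y-c)/\ell$. As in the source, we allow this coin to be sampled exactly. Hence

$$
\bigl|\mathbb E_{\rm PRF}[Y]-\mathbb E_{\rm random}[Y]\bigr|\le\ell\,\varepsilon_{\mathsf F}(q). \tag{10}
$$

Selection needs two scores and at most one tie bit. Auditing needs at most one more score. We apply (10) as follows.

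- For Theorem 3.1, let $Y$ be a distinguisher's verdict on the dispatched assignment. Here $q=3$ and $\ell=1$.
- For Theorem 3.2(a), let $Y=\mathbf 1\{\tau\le N\}$. Here $q=4N$ and $\ell=1$.
- For Theorem 3.3, let $Y=N^{-1}\sum_{n\le N}\bigl(\beta(J_n-\mathbf 1_{I_n})-X_n\bigr)$. Its mean is $D_N-\beta q_{{\rm inf},N}$ in either model. Since $J_n-\mathbf 1_{I_n}\in\{0,1\}$, we have $Y\in[-1,1+\beta]$. Here $q=4N$ and $\ell=2+\beta$.

Together with the random-score results, these give the three stated PRF bounds. □
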